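\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\cY{\mathcal{Y}}
\def\cS{\mathcal{S}}
\def\cR{\mathcal{R}}
\newcommand{\EE}{\mathbb{E}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Variable-length feedback codes with a subexponential deadline: the reliability function of every unifilar channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a memoryless channel with noiseless feedback, the best error exponent of variable-length codes falls linearly to zero as the average rate approaches capacity. Anastasopoulos and Wu conjectured that a line of the same form is achievable on ergodic unifilar channels with a strictly positive kernel. We find the exact exponent of every unifilar channel with a known initial state, without any ergodicity, connectivity or positivity assumption. The codes have a deadline that is superlinear but subexponential in their average length. The deadline can be removed when every dead-end component of the state graph is closed, in particular when there are no dead ends, and an example shows that it cannot be removed in general. The exponent is the upper envelope of finitely many lines, possibly infinite at low rates, and it can have corners. The lines come from a finite Markov decision process that chooses one component of the state graph for sending the message and a later component of the graph of state pairs for confirming it. For strongly connected channels of positive capacity, a single line remains.
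\end{abstract}

\section{Introduction}

The tradeoff between rate and reliability is well understood for discrete memoryless channels (DMCs) with noiseless feedback and a variable decoding time. Burnashev~\cite{Bu76} proved that the optimal exponent at average rate $R$ is $C_1(1-R/C)$, where $C$ is the capacity and $C_1$ is the largest divergence between the output laws of two inputs. Yamamoto and Itoh~\cite{YaIt79} attained it by following a block code with a binary confirmation test. Berlin et al.~\cite{Be09} gave a converse that splits any code into the same two phases. Cost constraints bend the line into a concave curve~\cite{NaGa08}, and a tight second-order converse for DMCs has recently appeared~\cite{Ya26}.

Less is known when the channel has memory. Como, Y\"uksel and Tatikonda~\cite{CoYuTa09} extended the line to Markov channels whose state is seen at both ends and is irreducible under every stationary policy. In a unifilar channel~\cite{PeCuVaWe08} the transmitter can track the state, but the receiver in general cannot. For ergodic unifilar channels with a strictly positive kernel, Anastasopoulos and Wu gave the upper bound $\tilde C_1(1-R/C)$, where $\tilde C_1$ is the average reward of a Markov decision process (MDP) on pairs of states~\cite{AnWuUp}. In~\cite{AnWuLow} they conjectured, with a partial analysis and simulations, that this line is achieved when one input can reveal the state to the receiver. Heidari, Anastasopoulos and Pradhan~\cite{HeAnPr22} later derived a multi-letter upper bound for general, possibly non-ergodic, state processes and codes with a polynomial deadline. None of these works determines the exponent of a channel whose state can make irreversible moves.

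We determine the exponent for all unifilar channels with a known initial state and codes with a superlinear, subexponential deadline. Unless no positive rate is achievable, it has the form
\[
E(R)=\max_{1\le j\le J}\frac{(1-a_jR)^+}{b_j}.
\]
The pairs $(a_j,b_j)$ are computed by a finite MDP from the capacities and divergence rates of the components of the state and pair graphs. The formula also holds without a deadline whenever every dead-end component is closed, a condition defined in Section~\ref{sec:model}. Thus Burnashev's line is replaced by a convex polygon, and a two-state channel with a positive kernel already produces a corner. Strongly connected channels give a single line, which is the conjectured one when the kernel is positive and all state pairs are reachable. Our scheme is of Yamamoto--Itoh type; we do not analyze the posterior-matching encoder of~\cite{AnWuLow}.

Three difficulties are absent from the setting of~\cite{AnWuUp,AnWuLow}. First, no single input need reveal the state, so the states of all surviving messages have to be brought together in another way. We do this with a maximal-set argument of the kind used for synchronizing automata~\cite{Tr09}. Second, no single drift constant is tight, and a code may spread each phase over several components. Our converse keeps the two-phase view of~\cite{Be09}, but turns the code into a control policy by sampling a competing message and marking one random nat in each phase. Third, a code may gain reliability by sending some messages into states from which communication can fail, and we must bound how many messages can be treated in this way.

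Section~\ref{sec:model} sets up the model and the control problem. Section~\ref{sec:scheme} describes the scheme, and Section~\ref{sec:analysis} gives its analysis, the converse and the main theorem. Section~\ref{sec:examples} works out examples and Section~\ref{sec:concl} concludes. The lemmas are proved in the appendices.

\section{Channel model and preliminaries}
\label{sec:model}

Alphabets are finite and logarithms are natural. In state $S_t\in\cS$, the input $X_t$ produces an output $Y_t\in\cY$ with law $Q(\cdot|X_t,S_t)$, and the next state is $S_{t+1}=g(S_t,X_t,Y_t)$. Both ends know $S_1=s_1$, and we discard states that cannot be reached from $s_1$. The kernel may have zeros; $q$ denotes its smallest positive entry. A \emph{strategy} $f$ chooses each input as a function of the earlier outputs. We write $P_{f,s}$ for the output law of $f$ started in state $s$, and $P^n_{f,s}$ for the law of the first $n$ outputs.

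A code has a message $W$, uniform on $\{1,\dots,M\}$, and independent common randomness $V$. It consists of a strategy for each value of $(W,V)$, a stopping time $T$ of $(V,Y^t)$, and a decision $\hat W$ based on $(V,Y^T)$. Its error probability is $P_e=P(\hat W\ne W)$. The receiver can compute the state that each message would have produced. A message is \emph{ruled out} once the observed outputs have probability zero under it.

Let $\ell(K,L,N)$ be the infimum of $\EE[T]$ over codes with $\log M\ge K$, $P_e\le e^{-L}$ and $T\le N$. Given deadlines $N_n\le\infty$, the reliability function at rate $R>0$ is
\begin{equation}\label{eq:E}
E(R)=\sup\Big\{l>0:\ \limsup_{n\to\infty}\tfrac1n\,\ell(nR,nl,N_n)\le1\Big\},\qquad \sup\emptyset=0 .
\end{equation}

\subsection{Components}

We use standard notions for finite controlled Markov chains~\cite{dA97}. A set $A$ of states is an \emph{end component} if each of its states has an action that keeps the chain in $A$ with probability one, and such actions connect every state of $A$ to every other. The maximal end components are disjoint, and we call them simply \emph{components}. A step is \emph{internal} if it starts in a component and its action keeps the chain there with probability one. A strategy is internal if all its steps are. A component is \emph{closed} if all its actions are internal. From every state some closed component can be reached.

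In a finite MDP with nonnegative rewards of bounded total, one deterministic stationary policy maximizes the expected total reward from all states~\cite[Ch.~7]{Pu94}. In particular, such a policy maximizes the probability of reaching a given set. Call a random duration \emph{short} if it exceeds $t$ with probability at most $ce^{-t/c}$, where $c$ depends only on the channel. If a set can be reached with probability one, it can then be reached in a short time. This is the case whenever the set can be reached with positive probability from every state. Thus internal steps lead from any state of a component to any other in a short time.

The \emph{state chain} has state $S_t$ and action $X_t$. For a component $A$ of this chain, let
\begin{equation}\label{eq:In}
I_n(A)=\max I(S,F;Y^n)=\min_{P^*}\max_{s,f}D(P^n_{f,s}\|P^*).
\end{equation}
Here $s\in A$, $f$ is internal, and the first maximum is over laws of the pair $(S,F)$. The equality is the minimax formula for the capacity of a DMC~\cite{CsKo11}. Product choices of $P^*$ show that $I_n(A)$ is subadditive, so $C(A)=\lim_n I_n(A)/n=\inf_n I_n(A)/n$ exists. It is the feedback capacity of the channel confined to $A$.

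Let $\cS_+$ be the union of the components with $C(A)>0$. A state is \emph{live} if some strategy leads from it into $\cS_+$ with probability one, and is a \emph{dead end} otherwise. All states of a component are of the same kind. Since maximal reaching probabilities are attained, there is a $\delta>0$ such that, from a dead end, every strategy avoids the live states forever with probability at least $\delta$. An input is \emph{safe} at $s$ if the next state is live with probability one. A state has a safe input if and only if it is live.

We call the deadlines \emph{admissible} if $N_n/n\to\infty$ and at least one of the following holds:
\begin{itemize}
\item[(D1)] $\log N_n=o(n)$;
\item[(D2)] every dead-end component is closed.
\end{itemize}
Condition (D1) places no restriction on the channel and allows polynomial deadlines, as used in~\cite{HeAnPr22}. Under (D2) one may take $N_n=\infty$, which is the setting of~\cite{Bu76,AnWuLow}.

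\subsection{The pair chain}

The \emph{pair chain} has states $(s^0,s^1)$ with $s^1$ live, and an extra absorbing state $\dagger$. An action is a pair $(x^0,x^1)$ with $x^1$ safe at $s^1$. The output $Y$ is drawn from $Q(\cdot|x^0,s^0)$. If $Q(Y|x^1,s^1)=0$, the chain moves to $\dagger$. Otherwise it moves to $(g(s^0,x^0,Y),g(s^1,x^1,Y))$. This is the simplified MDP of~\cite{AnWuUp,AnWuLow}, with the state $\dagger$ and the safety constraint added. Note that the first coordinate may enter a dead end.

For a component $B\ne\{\dagger\}$ of the pair chain, let $J_n(B)$ be the maximum of $D(P^n_{f^0,s^0}\|P^n_{f^1,s^1})$ over $(s^0,s^1)\in B$ and internal strategies $(f^0,f^1)$. By the chain rule $J_n(B)$ is finite and subadditive. We put
\[
C_1(B)=\lim_n J_n(B)/n=\inf_n J_n(B)/n,\qquad C_1(\{\dagger\})=\infty .
\]
For $B\neq\{\dagger\}$, this is the optimal average reward of a finite MDP on $B$ with reward $D(Q(\cdot|x^0,s^0)\|Q(\cdot|x^1,s^1))$. We write $c_*$ for the least positive number among the $C(A)$ and the $C_1(B)$.

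\begin{lemma}\label{lem:few}
In both chains, the expected total number of non-internal steps is bounded by a constant, uniformly over initial states and strategies.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:few}.\end{IEEEproof}

For step $i$ of the state chain, put $c_i=C(A)$ if the step is internal to $A$, and $c_i=0$ if it is not internal. For step $i$ of the pair chain, put $d_i=C_1(B)$ if the step is internal to some $B\ne\{\dagger\}$, and $d_i=0$ otherwise. Put also $\lambda_i=\log[Q(Y_i|X^0_i,S^0_i)/Q(Y_i|X^1_i,S^1_i)]$ if the step ends outside $\dagger$, and $\lambda_i=0$ otherwise.

The next lemma says that log-likelihood ratios grow no faster than the visited components allow. It combines a test distribution, as in duality bounds on feedback capacity~\cite{Hu24}, with Azuma's inequality, as in~\cite{CoYuTa09}.

\begin{lemma}\label{lem:drift}
For every $\eta>0$ there is a law $P^*$ on output sequences such that, as $n\to\infty$,
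\begin{align}
P_{f,s}\Big\{\max_{t\le n}\Big(\log\frac{P_{f,s}(Y^t)}{P^*(Y^t)}-\sum_{i\le t}c_i\Big)>\eta n\Big\}&\to0,\label{eq:driftC}\\
P\Big\{\max_{t\le n}\sum_{i\le t}(\lambda_i-d_i)>\eta n\Big\}&\to0,\label{eq:driftD}
\end{align}
uniformly over the initial states and strategies of the state chain and the pair chain, respectively. Moreover, $-\log P^*(y^n)=O(n)$ uniformly in $y^n$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:drift}.\end{IEEEproof}

\subsection{Plans}

Let $s_1$ be live. A \emph{plan} $\pi$ is a strategy for the pair chain started at $(s_1,s_1)$, together with almost surely finite stopping times $\tau\le\tau'$ such that:
\begin{itemize}
\item the two inputs agree in the first $\tau$ steps, after which the common state lies in a component $A$ with $C(A)>0$;
\item after $\tau'$ steps the pair lies in a component $B$ with $C_1(B)>0$.
\end{itemize}
The components $A$ and $B$ may be random. With $1/\infty=0$, define
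\begin{equation}\label{eq:Lambda}
a_\pi=\EE\Big[\frac1{C(A)}\Big],\qquad b_\pi=\EE\Big[\frac1{C_1(B)}\Big],\qquad \Lambda(k,l)=\inf_\pi\,(a_\pi k+b_\pi l).
\end{equation}
The \emph{cost} $k/C(A)+l/C_1(B)$ is the time needed to send $k$ nats in $A$ and then gain $l$ nats of reliability in $B$. Travel between components is free.

\section{Transmission scheme}
\label{sec:scheme}

Let $s_1$ be live. Fix $k,l>0$, a plan $\pi$ and $\eta\in(0,c_*)$. Put $M=\lceil e^{nk}\rceil$ and $L=nl+\log3$. The scheme is deterministic and uses the following block codes and tests.

\begin{lemma}\label{lem:block}
(a) If $C(A)>\eta$, then for each $m$ there are a state $s\in A$ and a code of length $m$, made of at least $e^{m(C(A)-\eta)}$ internal strategies started at $s$, whose maximal error probability tends to zero as $m\to\infty$.

(b) If $B\ne\{\dagger\}$, then for each $m$ there are a pair $(s^0,s^1)\in B$, an internal strategy $(f^0,f^1)$ and a set $\mathcal A_m\subseteq\cY^m$ such that $P_{f^0,s^0}(\mathcal A_m)\to1$ and $P_{f^1,s^1}(\mathcal A_m)\le e^{-m(C_1(B)-\eta)}$.
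\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:block}.\end{IEEEproof}

\subsection{First stage}

All messages follow the plan up to time $\tau$, arriving at a state $s'$ of a component $A$. They then move together inside $A$ to the initial state of the code of Lemma~\ref{lem:block}(a) with length
\[
m_A=\lceil\log M/(C(A)-\eta)\rceil .
\]
We call these steps the \emph{approach}. Next $W$ is sent with this code, and the receiver forms a tentative decision $\tilde W$.

Different messages now have different states. In~\cite{AnWuLow} they are reunited by one special input. The next lemma shows that no such input is needed. For $s\in A$ and an output word $z$, let $\cR(s,z)$ be the set of states that an internal strategy started at $s$ can reach, with positive probability, while producing $z$.

\begin{lemma}\label{lem:sync}
Let $A$ be a component of the state chain, let $s,s'\in A$, and let $z$ be an output word. There are internal strategies $f_u$, $u\in\cR(s,z)$, and a single stopping time of the outputs with the following property. Under each $P_{f_u,u}$, the stopping time is short and the state at that time is $s'$.
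\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:sync}.\end{IEEEproof}

The first stage ends with this \emph{synchronization}. Afterwards every message that is not ruled out is back in the state $s'$ at which the plan was interrupted.

\subsection{Second stage}

The plan resumes from time $\tau$, ignoring the outputs received since then. The message $\tilde W$ sends the inputs of the first coordinate, and every other message sends those of the second. If the pair reaches $\dagger$, all other messages are ruled out and the receiver declares $\tilde W$.

Otherwise the plan ends in a component $B$. The pair then moves inside $B$ to the initial pair of the test of Lemma~\ref{lem:block}(b) with length
\[
m_B=\lceil L/(C_1(B)-\eta)\rceil .
\]
We call the steps of the second stage up to this point the \emph{separation}. Finally the test is run, and the receiver declares $\tilde W$ if its outputs lie in $\mathcal A_{m_B}$.

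\subsection{Fallback stage}

A failed test cannot be followed by a plain retransmission, since $A$ may no longer be reachable and $\tilde W$ may be at a dead end. We use the following code instead.

\begin{lemma}\label{lem:fall}
There is a constant $\Gamma$ such that the following holds for all $M\ge1$ and $L\ge0$. Suppose that $M$ messages share a known live state and that one further message $w_0$ is in an arbitrary known state. Then there is a code of fixed length at most $\Gamma(1+\log M+L)$ in which each of the $M+1$ messages has error probability at most $e^{-L}$, and the $M$ messages use only safe inputs.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:fall}.\end{IEEEproof}

The scheme switches to this code, with $w_0=\tilde W$, in three cases:
\begin{itemize}
\item the approach or the separation is unfinished after $\lceil\sqrt n\rceil$ steps (during the approach, $w_0$ is arbitrary);
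\item $\tilde W$ is ruled out at the start of the second stage or during it;
\item the test fails.
\end{itemize}
In each case the other surviving messages share one state. That state is live because their inputs were safe. If the deadline is reached, the receiver stops with an arbitrary decision.

\section{Error analysis}
\label{sec:analysis}

We first record that a partial plan can always be completed and that~\eqref{eq:Lambda} is a finite problem.

\begin{lemma}\label{lem:finite}
From every state of the pair chain, the union of the components with $C_1(B)>0$ can be reached with probability one. If $s_1$ is live, there are finitely many plans, with coefficients $(a_j,b_j)$, $1\le j\le J$, such that $\Lambda(k,l)=\min_j(a_jk+b_jl)$ for all $k,l>0$. They are stationary policies of a finite MDP.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:finite}.\end{IEEEproof}

\begin{lemma}\label{lem:ach}
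If $s_1$ is live and $N_n/n\to\infty$, then $\limsup_n\ell(nk,nl,N_n)/n\le\Lambda(k,l)$ for all $k,l>0$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:ach}.\end{IEEEproof}

For the converse we must justify the safety constraint, which an arbitrary code need not obey. Fix a deterministic code and a time $t\le T$, and consider a message $w$ that is not ruled out by $Y^t$. We call $w$ \emph{exposed} at $t$ if $t=T$ or if its next input is unsafe. We call it \emph{doomed} at $t$ if $P(\hat W\ne w\mid W=w,Y^t)\ge\delta_0$, where $\delta_0=q\delta/3$.

\begin{lemma}\label{lem:doom}
For admissible deadlines there are numbers $\nu_n=e^{o(n)}$ with the following property. In every deterministic code with deadline $N_n$, at each time and for each output history, at most $\nu_n$ messages are exposed but not doomed.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:doom}.\end{IEEEproof}

A code can therefore risk its leading candidate, as our scheme does. It cannot risk the exponentially many competitors until they are already unlikely enough to be given up.

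\begin{lemma}\label{lem:conv}
If $s_1$ is live and the deadlines are admissible, then $\liminf_n\ell(nk,nl,N_n)/n\ge\Lambda(k,l)$ for all $k,l>0$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:conv}.\end{IEEEproof}

Together these lemmas give the main result.

\begin{theorem}\label{thm:main}
Consider any unifilar channel with known initial state $s_1$, and deadlines with $N_n/n\to\infty$. Assume that $\log N_n=o(n)$, or that every dead-end component is closed; in the latter case $N_n=\infty$ is allowed. If $s_1$ is a dead end, then $E(R)=0$ for all $R>0$. If $s_1$ is live, then
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\frac{\ell(nk,nl,N_n)}n=\Lambda(k,l)=\min_{1\le j\le J}(a_jk+b_jl),\qquad k,l>0,
\end{equation}
and
\begin{equation}\label{eq:main}
E(R)=\max_{1\le j\le J}\frac{(1-a_jR)^+}{b_j},\qquad R>0 .
\end{equation}
A term with $b_j=0$ is read as $\infty$ for $R\le1/a_j$ and as $0$ for larger $R$.
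\end{theorem}
\begin{IEEEproof}
If $s_1$ is a dead end, every message is exposed at time $0$. Lemma~\ref{lem:doom}, applied for each value of $V$, gives $P_e\ge\delta_0(1-\nu_n/M)$. Hence $\ell(nk,nl,N_n)=\infty$ for large $n$. If $s_1$ is live, Lemmas~\ref{lem:finite}, \ref{lem:ach} and~\ref{lem:conv} give~\eqref{eq:limit}. Substituting it in~\eqref{eq:E} gives~\eqref{eq:main}.
\end{IEEEproof}

The ergodic setting is the special case in which there is nothing to choose.

\begin{corollary}\label{cor:conn}
Suppose that every state can be reached from every other and that $C=C(\cS)>0$. Take $N_n=\infty$ and $0<R<C$. If $\dagger$ is reachable from $(s_1,s_1)$, then $E(R)=\infty$. Otherwise the pairs reachable from $(s_1,s_1)$ form one component $B$, and $E(R)=C_1(B)(1-R/C)$.
\end{corollary}
\begin{IEEEproof}
The only component of the state chain is $\cS$, every input is internal and safe, and (D2) holds. The two coordinates of a reachable pair lie in a common set $\cR(s_1,z)$. By Lemma~\ref{lem:sync}, the pair can be led to $(s_1,s_1)$ or to $\dagger$. If $\dagger$ is reachable from $(s_1,s_1)$, it is therefore reachable from every reachable pair, and some plan has $(a_\pi,b_\pi)=(1/C,0)$. If not, the reachable pairs form a closed component $B$, and every plan has $(a_\pi,b_\pi)=(1/C,1/C_1(B))$.
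\end{IEEEproof}

If $Q>0$ and all pairs are reachable, then $C_1(B)$ is the constant $\tilde C_1$, and the exponent conjectured in~\cite{AnWuLow} is exact. This covers the positive channels with $g(s,x,y)=s\oplus x\oplus y$ simulated there. The trapdoor and chemical channels simulated there fall under the first case.

\section{Numerical results}
\label{sec:examples}

We evaluate~\eqref{eq:main} for three channels with binary output, inputs $\{0,1,*\}$ and initial state $1$. The input $*$ has the same output law as the input $0$. It also increases the state by one, unless the state is already the last. The other inputs leave the state unchanged. Table~\ref{t:Q} lists the kernels.

\begin{table}[h]
\centering
\caption{The probabilities $(Q(1|0,s),\,Q(1|1,s))$}
\label{t:Q}
\begin{tabular}{|c|c|c|c|}
\hline
Channel & $s=1$ & $s=2$ & $s=3$\\ \hline
I & $(10^{-6},\,0.5)$ & $(0.1,\,0.9)$ & absent\\ \hline
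II & $(0.1,\,0.9)$ & $(0,\,0)$ & absent\\ \hline
III & $(0.1,\,0.9)$ & $(0,\,0)$ & $(1,\,1)$\\ \hline
\end{tabular}
\end{table}

\emph{Channel I has a corner.} Both states are live, with $C(\{1\})\approx0.223$ and $C(\{2\})\approx0.368$. The pairs $(1,1)$, $(2,1)$, $(1,2)$ and $(2,2)$ are separate components, with $C_1\approx6.21$, $12.11$, $2.30$ and $1.758$. A plan that communicates in state $1$ can confirm in $(2,1)$. One that communicates in state $2$ must confirm in $(2,2)$. Hence, with no deadline,
\[
E(R)\approx\max\{12.11\,(1-R/0.223),\ 1.758\,(1-R/0.368),\ 0\},
\]
with a corner near $R=0.209$. The line $\tilde C_1(1-R/C)\approx12.11\,(1-R/0.368)$ is not achievable at any rate $0<R<C$.

\emph{Channel II has a useful dead end.} State $1$ is a binary symmetric channel with $C\approx0.368$ and Burnashev coefficient $1.758$. State $2$ is a closed dead end, so (D2) holds. The tentative message may enter it, and the pair $(2,1)$ has $C_1=\log10$. The pair $(1,2)$ has infinite divergence but is excluded by the safety constraint. Thus $E(R)=(\log10)(1-R/C)$ for $R<C$. A state that carries no information raises the coefficient from $1.758$ to $2.303$.

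\emph{Channel III needs the deadline.} Under (D1), the same computation again gives $E(R)=(\log10)(1-R/C)$. Here the dead-end component $\{2\}$ is not closed. Take a rate $R$ at which the Burnashev exponent of state $1$ exceeds $R$. Use a code in state $1$ with $M=\lceil e^{nR}\rceil$, $P_e\le e^{-nR}$ and mean length at most $n$. The transmitter then enters state $2$. It stays there for one step if the decision was right and for $1+W$ steps otherwise, and then enters state $3$.

The run of zeros reveals $W$ without error, and the added mean time is at most $3+MP_e\le5$. So without a deadline the exponent is infinite at these rates, and~\eqref{eq:main} fails.

\section{Conclusions}
\label{sec:concl}

Under a superlinear, subexponential deadline, the reliability function of a unifilar channel is governed by two ordered choices: where to send the message and where to confirm it. Strong connectivity removes both choices and leaves Burnashev's line, while irreversible moves can produce a convex polygon. The same answer holds without a deadline when all dead-end components are closed. We have not determined the exponent without a deadline in the remaining case, where Channel III shows that exponentially long waits can increase it.

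\appendices

\section{Proof of Lemma~\ref{lem:few}}
\label{app:few}

Contract each component to one node, and let every other state be a node by itself. Number the nodes one at a time in increasing order. A node is eligible for the next number when each non-internal action available in it reaches an already numbered node with positive probability.

Suppose that this stops with a nonempty set $\mathcal Z$ of nodes left. In each node of $\mathcal Z$, choose a non-internal action that stays in $\mathcal Z$ with probability one. In the graph on $\mathcal Z$ defined by these actions, take a strongly connected set of nodes with no outgoing edge. With the chosen actions and the internal ones, the union of these nodes is an end component. It lies in one component, so its chosen actions are internal. This is a contradiction, and so all nodes get numbered.

An internal step keeps the current number. A non-internal step lowers it with conditional probability at least $q$. If the chain has $r$ states, then $r$ successive non-internal steps cannot all lower it. The probability of $jr$ or more non-internal steps is therefore at most $(1-q^r)^j$, and their mean number is at most $rq^{-r}$.

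\section{Proof of Lemma~\ref{lem:drift}}
\label{app:drift}

Choose $m$ such that, for all components $A$ and $B\ne\{\dagger\}$,
\[
I_m(A)+\log(|\cS|+1)\le m(C(A)+\eta/2),\qquad J_m(B)\le m(C_1(B)+\eta/2).
\]
Under $P^*$, let blocks of $m$ outputs be independent. Their common law is the equal-weight mixture of the uniform law and one minimizer in~\eqref{eq:In} for each $A$. This gives the last claim of the lemma.

Let $G_j$ be the increment of $\log(P_{f,s}/P^*)$ over block $j$. Let $\xi_j$ indicate that the block contains a non-internal step. Choose a constant $\beta\ge m\log|\cY|$ that bounds the absolute increment over any full or partial block of positive probability, for every strategy.

Condition on the past, and suppose that block $j$ starts in a component $A$. Modify $f$ within the block by using internal inputs from the first moment at which it prescribes a non-internal one. The modified strategy has mean increment at most $m(C(A)+\eta/2)$. On output words with $\xi_j=0$, the two strategies have the same probabilities and increments. Hence
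\[
\EE[G_j\mid\text{past}]\le m(C(A)+\eta/2)+2\beta\,\EE[\xi_j\mid\text{past}].
\]
The sum of the $c_i$ over the block is at least $mC(A)-\beta\xi_j$. If instead the block starts outside all components, then $\xi_j=1$. In both cases the bounded variable
\[
G'_j=G_j-\sum_{i\in\text{block }j}c_i-3\beta\xi_j
\]
has conditional mean at most $m\eta/2$.

By Azuma's inequality and a union bound, all partial sums of the first $\lfloor n/m\rfloor$ variables $G'_j$ are at most $3\eta n/4$, with probability tending to one. By Lemma~\ref{lem:few} and Markov's inequality, $3\beta\sum_j\xi_j\le\eta n/8$ with probability tending to one. A partial block adds at most $\beta$. All these bounds are uniform, which proves~\eqref{eq:driftC}.

For~\eqref{eq:driftD}, repeat the argument in the pair chain. Let $G_j$ be the sum of the $\lambda_i$ over the block, take $\beta=m\log(1/q)$, and use the bound on $J_m(B)$. Blocks that start at $\dagger$ contribute zero.

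\section{Proof of Lemma~\ref{lem:block}}
\label{app:block}

We use the following observation. If $\EE[G_m]\ge mr$ and $\EE[(G_m/m-r)^+]\to0$, then the mean of the negative part also tends to zero, so $G_m/m\to r$ in probability.

(a) Let $(S,F)$ attain $I_m(A)$, with output law $\bar P$. Put $G_m=\log(P_{F,S}(Y^m)/\bar P(Y^m))$, so that $\EE[G_m]\ge mC(A)$. For $\eta'>0$, take $P^*$ from Lemma~\ref{lem:drift} and write
\[
G_m=\log\frac{P_{F,S}(Y^m)}{P^*(Y^m)}+\log\frac{P^*(Y^m)}{\bar P(Y^m)}.
\]
The first term is at most $O(m)$, and it exceeds $m(C(A)+\eta')$ with vanishing probability. The second exceeds $x$ with probability at most $e^{-x}$, so its positive part has mean at most one. Since $\eta'$ is arbitrary, the observation gives $G_m/m\to C(A)$ in probability.

Condition on a value $s$ of $S$ with probability at least $1/|\cS|$. The convergence persists, and the conditional output law is at most $|\cS|\bar P$. The information density $\imath$ of the channel $f\mapsto P^m_{f,s}$ is therefore at least $G_m-\log|\cS|$. Feinstein's lemma~\cite{Fe54} gives, for all $M'$ and $x$, a code of $M'$ words with maximal error at most $P(\imath\le x)+M'e^{-x}$. Take $M'=\lceil e^{m(C(A)-\eta)}\rceil$ and $x=m(C(A)-\eta/2)$.

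(b) Take a pair and a strategy attaining $J_m(B)$, and put $G_m=\sum_{i\le m}\lambda_i$. Then $\EE[G_m]\ge mC_1(B)$ and $G_m\le m\log(1/q)$. By~\eqref{eq:driftD} and the observation, $G_m/m\to C_1(B)$ in probability. Let $\mathcal A_m$ consist of the words of positive $P_{f^0,s^0}$-probability on which $G_m\ge m(C_1(B)-\eta)$. Both claims follow, since $G_m$ is the log-likelihood ratio.

\section{Proof of Lemma~\ref{lem:sync}}
\label{app:sync}

For $u,v\in A$, write $u\prec v$ if the following holds for all internal strategies $f,f'$ and all words $z'$, including the empty word. Whenever $P_{f,u}(z')>0$, also $P_{f',v}(z')>0$, and the two resulting states are different. By concatenating strategies, we see that the resulting states again satisfy $\prec$.

We claim that $u\prec v$ never holds for $u,v\in\cR(s,z)$. Take a longest sequence $u_1,\dots,u_r$ in $A$ with $u_i\prec u_j$ for all $i<j$. It exists because its terms must be distinct. Choose $z_0$ with $s\in\cR(u_1,z_0)$, so that $u,v\in\cR(u_1,z_0z)$. Move $u_2,\dots,u_r$ along $z_0z$ by arbitrary internal inputs. Since $u_1\prec u_i$, each move has positive probability; call the end states $u'_2,\dots,u'_r$. Then $u\prec u'_i$, $v\prec u'_i$, and $u'_i\prec u'_j$ for $i<j$. If $u\prec v$, the sequence $u,v,u'_2,\dots,u'_r$ would be longer than the longest one. This proves the claim.

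Let $U$ be a subset of some $\cR(s,z)$ and let $u\in U$. Pick $v\in U$ different from $u$, if there is one. The claim gives a word $z'$ and internal inputs along which $u$ survives, while $v$ is ruled out or ends in the same state as $u$. Move the other elements of $U$ along $z'$ by arbitrary internal inputs. The surviving states form a smaller set, contained in $\cR(s,zz')$. Repeat until one state is left, and then lead it to $s'$.

We obtain a \emph{script} for $(U,u)$. It consists of an output word and internal inputs for each element of $U$. The word has positive probability from $u$, and all survivors end at $s'$. There are finitely many pairs $(U,u)$, so the scripts can be chosen with length at most a constant $m$.

Now regard the elements of $\cR(s,z)$ as candidates for the initial state, and track the current state of each. Go through the surviving candidates cyclically. For each, run the script for the current set of states and that candidate's current state, and abort it at the first output that departs from its word. Stop when a script is completed. All survivors, including the true candidate, are then at $s'$. Each turn of the true candidate succeeds with conditional probability at least $q^m$, and a cycle takes at most $m|\cS|$ steps. The stopping time is therefore short.

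\section{Proof of Lemma~\ref{lem:fall}}
\label{app:fall}

Put $M'=M\lceil e^L\rceil$ and $j=\lceil50\log(2M')\rceil$. By Hoeffding's inequality, a Hamming ball of radius $0.4j$ in $\{0,1\}^j$ has at most $2^je^{-j/50}$ points. Greedy selection therefore gives $M'$ binary words of length $j$ at pairwise distance greater than $0.4j$.

To send one of these words, first move from the common live state into a component $A$ with $C(A)>0$. This takes a short time and uses safe inputs. By Lemma~\ref{lem:block}(a), $A$ has a two-word code of constant length with maximal error at most $1/10$. Send each bit by synchronizing to the initial state of this code and then using the code.

Each bit is wrong with conditional probability at most $1/10$. By the Azuma--Hoeffding inequality, more than $0.2j$ bits are wrong with probability at most $e^{-j/50}$. Otherwise nearest-neighbor decoding succeeds. The total duration is a sum of $j+1$ terms, each short given the past. By the Chernoff bound it exceeds $cj$ with probability at most $e^{-j/50}$, for a suitable integer constant $c$. Cut or pad the transmission to length $cj$, and output no word if it is unfinished. The resulting code has maximal error at most $2e^{-j/50}\le e^{-L}$.

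Split the $M'$ words into $\lceil e^L\rceil$ groups of size $M$, and let $w_0$ send a constant input. When $w_0$ is true, some group contains the decoded word with probability at most $e^{-L}$. Assign this group to the $M$ messages, and declare $w_0$ unless the decoded word belongs to it.

\section{Proof of Lemma~\ref{lem:finite}}
\label{app:finite}

The closed components of the pair chain can be reached with probability one, so it suffices to show that each closed $B\ne\{\dagger\}$ has $C_1(B)>0$. Apply Lemma~\ref{lem:fall} with $M=1$ to a pair in $B$, with $w_0$ in the first coordinate. The resulting strategy is internal because $B$ is closed. Its length is some $m\le\Gamma(1+L)$, and data processing gives $J_m(B)\ge(1-e^{-L})L-\log2$. Letting $L\to\infty$ yields $C_1(B)\ge1/\Gamma$.

Now consider the following finite MDP. In its first phase, the state is a live state $s$ and the actions are the safe inputs. When $s$ lies in a component $A$ with $C(A)>0$, an extra action records $A$ and starts the pair chain at $(s,s)$. When the pair lies in a component $B$ with $C_1(B)>0$, an extra action stops the process with reward
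\[
1+(k+l)/c_*-k/C(A)-l/C_1(B)\ \ge\ 1.
\]
There are no other rewards. The plans are the policies that stop almost surely.

By the first paragraph, the optimal value is at least one from every state. An optimal deterministic stationary policy thus stops with positive probability from every state, and hence almost surely. It is a plan of minimal expected cost. The set of deterministic stationary policies is finite and does not depend on $(k,l)$.

\section{Proof of Lemma~\ref{lem:ach}}
\label{app:ach}

The scheme of Section~\ref{sec:scheme} can err in three ways. A wrong $\tilde W$ passes the test with probability at most $e^{-L}$, by the choice of $m_B$. The fallback code errs with probability at most $e^{-L}$. Finally, the deadline may be reached. The synchronization in the first stage is short, and the other parts together always last $O(n)$ steps. Since $N_n/n\to\infty$, this too has probability at most $e^{-L}$ for large $n$. Thus $P_e\le3e^{-L}=e^{-nl}$.

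The approach finishes in time and $\tilde W=W$, with probability tending to one. On this event the synchronization returns the true state to $s'$, so the resumed plan evolves with exactly its law under $\pi$. The separation then finishes in time and the test, if needed, is passed, with probability tending to one. The fallback code, of length $O(n)$, is therefore used with vanishing probability.

The approach, the synchronization and the separation have total mean length $O(\sqrt n)$. With $m_{\{\dagger\}}=0$, we obtain $\EE[T]\le\EE_\pi[m_A+m_B]+o(n)$, that is,
\[
\limsup_n\frac{\EE[T]}n\le\EE_\pi\Big[\frac k{C(A)-\eta}+\frac l{C_1(B)-\eta}\Big].
\]
Let $\eta\to0$ and take the infimum over $\pi$.

\section{Proof of Lemma~\ref{lem:doom}}
\label{app:doom}

\emph{Components of zero capacity.} We first show that if $C(A)=0$, then all internal strategies started at a given $s\in A$ have the same output law.

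Suppose instead that $P^m_{f,s}\ne P^m_{f',s}$. In each of $r$ rounds, let a fair bit $U_i$ select $f$ or $f'$ for $m$ steps, with output $Z_i$, and then synchronize to $s$. The pairs $(U_i,Z_i)$ are independent and identically distributed, so $I(U^r;Z^r)=r\gamma$ for some $\gamma>0$. For $r=\lfloor n/c\rfloor$ and a large constant $c$, all rounds end by time $n$ with probability tending to one. The outputs $Y^n$ show whether this happened, and if so they determine $Z^r$. Hence
\[
r\gamma\le I(U^r;Y^n)+H(Z^r|Y^n)\le I_n(A)+o(n),
\]
which contradicts $C(A)=0$.

\emph{Counting.} Fix a history $y^t$. If the decoder stops at $y^t$, then at most one message, the decoded one, is exposed but not doomed. Assume that it does not stop. Let $w$ be exposed, and write $P_w$ for probabilities given $W=w$ and $Y^t=y^t$.

With probability at least $q\delta=3\delta_0$, no state after step $t+1$ is live. Let $\mathcal D_w$ be the event that this happens and that at most $j$ of the later steps are non-internal. By Lemma~\ref{lem:few} and Markov's inequality, there is a constant $j$ for which $P_w(\mathcal D_w)\ge2\delta_0$.

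On $\mathcal D_w$, list step $t+1$ and all later non-internal steps up to $T$, each with its time and the state that follows it. There are at most $H=(N_n|\cS|+1)^{j+1}$ possible lists $\alpha$. Under (D2), an internal step on $\mathcal D_w$ takes place in a closed component, so the listed times are consecutive. In that case we may take $H=((j+1)|\cS|+1)^{j+1}$ instead.

The unlisted steps are internal to dead-end components, which have zero capacity. By the first part, the output law of each stretch of such steps is determined by the listed state at its start. Let $P_\alpha$ be a law on output sequences that uses these laws on the stretches and is uniform at the listed times. For each continuation $z$ of $y^t$ up to $T$ that is compatible with $\mathcal D_w$ and has list $\alpha$, we have $P_w(z)\le|\cY|^{j+1}P_\alpha(z)$. The continuations up to $T$ form a prefix-free set, and each is decoded to one message. Therefore
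\[
\sum_{w\text{ exposed}}P_w(\mathcal D_w,\ \hat W=w)\le|\cY|^{j+1}\sum_\alpha\sum_zP_\alpha(z)\le|\cY|^{j+1}H .
\]
An exposed message that is not doomed contributes at least $\delta_0$ to the left side. We may thus take $\nu_n=|\cY|^{j+1}H/\delta_0$, which is $e^{o(n)}$ under either (D1) or (D2).

\section{Proof of Lemma~\ref{lem:conv}}
\label{app:conv}

By Markov's inequality, fixing $V$ gives a deterministic code with error at most $e^{-n(l-\eta)}$, with probability at least $1-e^{-\eta n}$. Since $\Lambda$ is continuous, it suffices to treat deterministic codes with $\log M\ge nk$ and $P_e\le e^{-nl}$. We may also assume that $\EE[T]\le n\Lambda(k,l)$. Extend the strategies arbitrarily beyond $T$.

Fix $\eta>0$ small enough that $k'=k-5\eta$ and $l'=l-2\eta$ are positive. Put $n'=\lceil n\Lambda(k,l)/\eta\rceil$, so that $P(T>n')\le\eta$. We apply Lemma~\ref{lem:drift} with horizon $n'$ and a tolerance so small that its error term is at most $\eta n$. ``With high probability'' means with probability tending to one, uniformly over the codes considered.

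\emph{Step 1: the end of communication.} Let $p_w$ be the output law of message $w$, let $\bar p=\frac1M\sum_wp_w$, and let $\Pi_t(w)=p_w(Y^t)/(M\bar p(Y^t))$ be the posterior. Compute the $c_i$ along the true trajectory. Let $\theta$ be the first time $t\le n'$ with $\sum_{i\le t}c_i\ge nk'$, or $n'$ if there is none. Call $w$ \emph{light} at $t$ if $\Pi_t(w)\le e^{-2\eta n}$.

By Markov's inequality and a union bound, with high probability $P^*(Y^t)\le e^{\eta n}\bar p(Y^t)$ for all $t\le n'$. Together with~\eqref{eq:driftC} and $c_i\le\log|\cY|$, this gives, for large $n$,
\[
\log\Pi_t(W)\le-nk+nk'+\log|\cY|+2\eta n\le-2\eta n\qquad\text{for all }t\le\theta .
\]
So with high probability $W$ is light at all times up to $\theta$.

Let $\mathcal E_t$ be the set of messages that are exposed but not doomed at $t$. It is a function of $Y^t$, and $|\mathcal E_t|\le\nu_n$ by Lemma~\ref{lem:doom}. The probability that $W$ is light at $t$ and lies in $\mathcal E_t$ is thus at most $\nu_ne^{-2\eta n}$. Also, for each $t$,
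\begin{equation}\label{eq:doomed}
P(W\text{ is doomed at }t)=\sum_{(w,y^t)\text{ doomed}}\frac{p_w(y^t)}M\le\frac{e^{-nl}}{\delta_0}.
\end{equation}
A union bound over $t\le n'$ shows that, with high probability, $W$ is not exposed at any time $t\le\theta$. In that case $\theta<T$, the first $\theta$ inputs are safe, and the state they lead to is live.

\emph{Step 2: a competing message.} At time $t$, group the messages that are not ruled out into at most $2|\cS|$ classes, according to their state and whether they are light. Let $\mu_t$ be the posterior mass of the class of $W$. Then $P(\mu_t<e^{-\eta n})\le2|\cS|e^{-\eta n}$ for each $t$, so $\mu_\theta\ge e^{-\eta n}$ with high probability.

Using independent randomness, draw $W'$ from the class of $W$ at time $\theta$, with probabilities $\Pi_\theta(\cdot)/\mu_\theta$. Suppose that $W$ is light at $\theta$ and $\mu_\theta\ge e^{-\eta n}$. Given $W$ and all outputs, each message is then drawn with probability at most $e^{-\eta n}$. Since $(n'+1)\nu_n=e^{o(n)}$, with high probability
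\begin{equation}\label{eq:notE}
W'\notin\mathcal E_t\qquad\text{for all }t\le n'.
\end{equation}

For $t\ge\theta$, as long as $W'$ is not ruled out, put
\[
\Delta_t=\log\frac{p_W(Y^t)/p_W(Y^\theta)}{p_{W'}(Y^t)/p_{W'}(Y^\theta)}.
\]
Fix $u\le t\le n'$. An outcome $(w,w',y^t)$ with $\theta=u$ and $p_{w'}(y^t)>0$ has probability
\[
\frac{p_w(y^t)}M\,\frac{\Pi_u(w')}{\mu_u}=e^{\Delta_t}\,\frac{p_{w'}(y^t)}M\,\frac{\Pi_u(w)}{\mu_u}.
\]
The last factor sums to at most one as $w$ ranges over the class of $w'$. By~\eqref{eq:doomed}, the probability that $\theta=u$, $W'$ is doomed at $t$ and $\Delta_t\le n(l-\eta)$ is at most $e^{-\eta n}/\delta_0$. Take a union bound over $u$ and $t$, and use~\eqref{eq:notE}. With high probability,
\begin{equation}\label{eq:gap}
\Delta_t>n(l-\eta)\quad\text{at every time }t\in[\theta,n']\text{ at which }W'\text{ is exposed.}
\end{equation}

\emph{Step 3: a run of the pair chain.} Start at $(s_1,s_1)$. The first coordinate uses the inputs of $W$. The second uses those of $W$ in the first $\theta$ steps and those of $W'$ afterwards. Let $\theta'$ be the first time $t\le n'$ at which the pair is at $\dagger$, or the message that would supply the next second input is exposed. Put $\theta'=n'$ if there is no such time.

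We have $\theta'\le T$, and up to $\theta'$ all second inputs are safe. Since $W$ and $W'$ have the same state at time $\theta$, the second coordinate afterwards follows the state of $W'$. Consequently $\Delta_t=\sum_{\theta<i\le t}\lambda_i$ for $\theta\le t\le\theta'$, unless the pair is at $\dagger$.

Apply~\eqref{eq:driftD} from time $\theta$, conditionally on $(W,W',Y^\theta)$, with arbitrary safe second inputs after $\theta'$. Combine it with Step~1, with~\eqref{eq:gap} and with the event $T\le n'$. We obtain an event $\mathcal G$ of probability at least $1-\eta-o(1)$ on which $\theta<\theta'\le T$,
\begin{equation}\label{eq:G}
\sum_{i\le\theta}c_i\ge nk',\qquad\text{and}\qquad\Big(\sum_{\theta<i\le\theta'}d_i\ge nl'\ \text{ or the pair is at $\dagger$ at time }\theta'\Big).
\end{equation}

\emph{Step 4: a plan.} Draw $U$ uniformly from $[0,nk')$ and $U'$ uniformly from $[0,nl')$, independently of everything else. Follow the run of Step~3 and define:
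\begin{itemize}
\item $\tau$ as the first $t\le\min(\theta,\theta')$ with $\sum_{i\le t}c_i>U$;
\item $\tau'$ as the first $t\in(\theta,\theta']$ at which $\sum_{\theta<i\le t}d_i>U'$ or the pair is at $\dagger$.
\end{itemize}
Step $\tau$ is internal to a component $A$ with $C(A)=c_\tau>0$. Step $\tau'$ ends at $\dagger$ or is internal to a component $B$ with $C_1(B)=d_{\tau'}>0$.

If $\tau$ is not found by time $\min(\theta,\theta')$, leave the run at that time. Both coordinates are then in the same live state, so we move them together into $\cS_+$ and place $\tau$ there. In that case, and also if $\tau'$ is not found by time $\theta'$, we finish by moving to a component with $C_1(B)>0$, which Lemma~\ref{lem:finite} allows.

For each value of $W$, $U$, $U'$ and the randomness used to draw $W'$, this is a plan. Its overall expected cost is therefore at least $\Lambda(k,l)$. The cost never exceeds $(k+l)/c_*$.

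Condition on a run in $\mathcal G$. By~\eqref{eq:G}, both $\tau$ and $\tau'$ are found within the run. The probability that $\tau=i$ is at most $c_i/(nk')$. The probability that $\tau'=i$ with the pair outside $\dagger$ is at most $d_i/(nl')$. Since $\dagger$ costs nothing,
\[
\EE\Big[\frac1{C(A)}\,\Big|\,\text{run}\Big]\le\frac\theta{nk'},\qquad
\EE\Big[\frac1{C_1(B)}\,\Big|\,\text{run}\Big]\le\frac{\theta'-\theta}{nl'} .
\]
Using $\theta'\le T$, we conclude that
\[
\Lambda(k,l)\le\max\Big\{\frac k{k'},\frac l{l'}\Big\}\frac{\EE[T]}n+(\eta+o(1))\,\frac{k+l}{c_*}.
\]
Letting $n\to\infty$ and then $\eta\to0$ completes the proof.

\begin{thebibliography}{16}

\bibitem{Bu76}
M.~V. Burnashev, ``Data transmission over a discrete channel with feedback. Random transmission time,'' \emph{Problemy Peredachi Informatsii}, vol.~12, no.~4, pp. 10--30, 1976.

\bibitem{YaIt79}
H.~Yamamoto and K.~Itoh, ``Asymptotic performance of a modified Schalkwijk--Barron scheme for channels with noiseless feedback,'' \emph{IEEE Trans. Inform. Theory}, vol.~25, no.~6, pp. 729--733, 1979.

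\bibitem{Be09}
P.~Berlin, B.~Nakibo\u{g}lu, B.~Rimoldi, and E.~Telatar, ``A simple converse of Burnashev's reliability function,'' \emph{IEEE Trans. Inform. Theory}, vol.~55, no.~7, 2009.

\bibitem{NaGa08}
B.~Nakibo\u{g}lu and R.~G. Gallager, ``Error exponents for variable-length block codes with feedback and cost constraints,'' \emph{IEEE Trans. Inform. Theory}, vol.~54, no.~3, pp. 945--963, 2008.

\bibitem{Ya26}
R.~C. Yavas, ``A tight second-order converse bound for variable-length feedback codes,'' arXiv:2609.11368, 2026.

\bibitem{CoYuTa09}
G.~Como, S.~Y\"uksel, and S.~Tatikonda, ``The error exponent of variable-length codes over Markov channels with feedback,'' \emph{IEEE Trans. Inform. Theory}, vol.~55, no.~5, pp. 2139--2160, 2009.

\bibitem{PeCuVaWe08}
H.~Permuter, P.~Cuff, B.~Van Roy, and T.~Weissman, ``Capacity of the trapdoor channel with feedback,'' \emph{IEEE Trans. Inform. Theory}, vol.~54, no.~7, pp. 3150--3165, 2008.

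\bibitem{AnWuUp}
A.~Anastasopoulos and J.~Wu, ``Variable-length codes for channels with memory and feedback: error-exponent upper bounds,'' arXiv:1701.06678, 2017.

\bibitem{AnWuLow}
A.~Anastasopoulos and J.~Wu, ``Variable-length codes for channels with memory and feedback: error-exponent lower bounds,'' arXiv:1701.06681, 2017.

\bibitem{HeAnPr22}
M.~Heidari, A.~Anastasopoulos, and S.~S. Pradhan, ``Upper bounds on the feedback error exponent of channels with states and memory,'' arXiv:2202.09933, 2022.

\bibitem{Tr09}
A.~N. Trahtman, ``The road coloring problem,'' \emph{Israel J. Math.}, vol.~172, pp. 51--60, 2009.

\bibitem{dA97}
L.~de~Alfaro, ``Formal verification of probabilistic systems,'' Ph.D. dissertation, Stanford University, 1997.

\bibitem{Pu94}
M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem{CsKo11}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.

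\bibitem{Hu24}
B.~Huleihel, O.~Sabag, Z.~Aharoni, and H.~H. Permuter, ``The duality upper bound for finite-state channels with feedback,'' arXiv:2401.05102, 2024.

\bibitem{Fe54}
A.~Feinstein, ``A new basic theorem of information theory,'' \emph{IRE Trans. Inform. Theory}, vol.~4, no.~4, pp. 2--22, 1954.

\end{thebibliography}

\end{document}
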